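\documentclass[10pt,onecolumn,journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\calO}{\mathcal O}
\newcommand{\tX}{\bm{\mathcal X}}
\newcommand{\tY}{\bm{\mathcal Y}}
\newcommand{\tG}{\bm{\mathcal G}}
\newcommand{\ba}{\bm a}\newcommand{\be}{\bm e}\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}\newcommand{\bq}{\bm q}\newcommand{\bs}{\bm s}
\newcommand{\bt}{\bm t}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
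\newcommand{\bbeta}{\bm\beta}\newcommand{\bPi}{\bm\Pi}
\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}

\title{Higher Order Canonical Polyadic Decomposition beyond the Tensor Train Rank: Conversion up to the Parameter-Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Canonical Polyadic decomposition (CPD) of a higher-order tensor can be read from the cores of its Tensor Train (TT) representation when the TT-ranks equal the CP rank $R$. For a tensor with $D$ entries, this requires $R\le\sqrt D$, and later algebraic methods stop at the same order. A count of parameters allows ranks up to $D/d$, where $d$ is the number of parameters of one rank-1 term. We close this gap for tensors of high order $N$ with random factor matrices. For arbitrary weights, one convex program recovers all the terms whenever $R\le(1-\varepsilon)D/(d\ln N)$. If the weights decay slowly, a sequence of convex programs does so whenever $R\le(1-\varepsilon)D/d$, and the constant $1$ in this bound is optimal. The terms are obtained to any accuracy, and the recovery is stable under small errors in the input. For bounded mode dimensions, the conversion from the TT-format takes $R^{\calO(\log\log R)}$ operations, times a polynomial in the size of the input and the number of digits.
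\end{abstract}

\section{Introduction}

Many latent variable models lead to a tensor in which every hidden source contributes one rank-1 term. The Canonical Polyadic decomposition (CPD) separates these terms, and its uniqueness \cite{Kruskal} is what makes the sources identifiable. When the tensor is built from higher-order statistics or by folding a long signal, it has many modes, each of them short. The number of sources may then be far greater than any dimension, and the question is how many of them an algorithm can separate. For a tensor of size $I_1\times\cdots\times I_N$, the answer involves the two numbers
\[
D=I_1I_2\cdots I_N,\qquad d=1+\sum_{n=1}^N(I_n-1),
\]
which count the entries of the tensor and the parameters of one rank-1 term.

Phan, Cichocki, Oseledets, Ahmadi Asl, Calvi and Mandic \cite{Phan} compute such decompositions through the Tensor Train (TT) format \cite{Oseledets}. Their main result \cite[Lemma~3]{Phan} concerns a tensor with a unique CPD of rank $R$ and with TT-rank $(R,\ldots,R)$. It identifies the factor matrices with factors of the order-3 cores, and yields an exact conversion from TT to CPD. Zniyed, Boyer, de Almeida and Favier \cite{Zniyed} developed related equivalences. A minimal TT-rank is the rank of a matrix with $D$ entries. A conversion which needs a TT-rank equal to $R$ is therefore confined to $R\le\sqrt D$, however the modes are ordered or merged.

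Other algorithms with proven guarantees meet the same bound. It applies to reshaping followed by simultaneous diagonalization \cite{LRA,BCMV} and to the search for rank-1 tensors in the range of an unfolding \cite{JLV}. Up to a constant factor, it also applies to Koszul--Young flattenings of a reshaped tensor \cite{KMW} and to the recent algorithm under the Kruskal and Lovitz--Petrov conditions \cite{Sivan}. For fixed order and growing dimension, there is evidence that $\sqrt D$ is the limit of polynomial time even for random tensors \cite{Wein}. Jha, Mazzali and Xu \cite{JMX} pass it in superpolynomial time for symmetric tensors of orders 3 and 4 with random sign components. At the end of their trade-off, they recover the components approximately at ranks a polylogarithmic factor below $D/d$.

Uniqueness extends much further than $\sqrt D$. A generic $2\times\cdots\times2$ tensor of high order has a unique CPD for $R\le0.9997\,D/d$ \cite{BCO}, whereas uniqueness fails for $R>D/d$. Results of this kind do not provide an efficient algorithm.

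This paper gives a conversion for almost the whole range in which the terms are identifiable, when the factor matrices are random and $N$ is large. Its contributions are the following.
\begin{itemize}
\item For arbitrary weights and $R\le(1-\varepsilon)D/(d\ln N)$, the CPD is the unique decomposition which attains the nuclear norm of the tensor.
\item For slowly decaying weights, an iterative algorithm recovers the CPD for $R\le(1-\varepsilon)D/d$. Recovery is impossible for $R\ge(1+\varepsilon)D/d$.
\item In both cases the error is linear in the error of the input, and the cost is $N^{\calO(d)}$ times a polynomial in the number of digits. For bounded dimensions, $N^{\calO(d)}=D^{\calO(\log\log D)}$.
\item For an input in the TT-format with bounded dimensions, this factor can be replaced by $R^{\calO(\log\log R)}$. The CP rank may be nearly the square of the largest TT-rank.
\end{itemize}
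Unlike the conversion in \cite{Phan}, these results are probabilistic, and their cost is slightly more than polynomial.

Several ideas are taken from earlier work. Tensor decomposition by nuclear norm minimization was studied by Tang and Shah \cite{TangShah}, and by Li, Prater, Shen and Tang \cite{LPST}, who certified it for random $I\times I\times I$ tensors of rank up to about $I^{17/16}$. Certificates which interpolate values and derivatives come from super-resolution \cite{CFG}, and their analysis by random signs follows \cite{TBSR}. Exploiting decaying weights in successive stages is familiar from sparse recovery \cite{WangYin} and coding \cite{JosephBarron}. Gram matrices of random rank-1 tensors were studied in \cite{AHH}, and the analysis of a random matrix by adding one sample at a time appears in \cite{SV}. Our main task is to control the certificate when the tangent spaces of the $R$ terms fill all but a fraction $\varepsilon$ of the tensor space. This is done in Lemmas~\ref{lem_proj} and~\ref{lem_dual}.

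\begin{algorithm}[t]
\caption{Conversion to a K-tensor by convex programming\label{alg_main}}
\DontPrintSemicolon
\KwIn{Tensor $\tX$ and error bound $\nu>0$}
\KwOut{Rank-1 tensors $\hat\by_r$}
\eIf{case (i) of Theorem~\ref{thm_main}}{
Solve (\ref{eq_program}) with $\cS=\emptyset$ to within $\nu$\;
Extract terms with threshold $D\nu$ (Section~\ref{sec_extract})\;
}{
Set $\cS=\emptyset$ and $L=2^iD^5\nu$, with the least $i\ge0$ for which $L\ge N(\|\tX\|+\nu)$\;
\While{$L\ge D^5\nu$}{
Solve (\ref{eq_program}) to within $D^{-4}L$\;
For $r\in\cS$, replace $\hat\by_r$ by the rank-1 rounding of $\hat\by_r+\bs_r$\;
Extract new terms with threshold $L/10$\;
Choose $L'\in[L/4,L/2]$ at distance more than $D^{-3}L$ from the norms of all new terms\;
Add the new terms of norm greater than $L'$ to $\cS$, and halve $L$\;
}
}
\end{algorithm}

\section{Preliminaries}

Tensors are identified with vectors in $\Real^D$ or $\Cx^D$. The symbol $\circ$ stands for the outer product, $(\cdot)^H$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix. We assume that $2\le I_n\le N$, so that
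\[
N<d\le N^2,\qquad 2^N\le D\le N^N,\qquad \ln D\le d .
\]
The numbers $\varepsilon\in(0,1)$ and $\varphi\ge1$ are fixed, and $N$ is sufficiently large in terms of them. Constants $C$ and all asymptotic notation depend only on $\varepsilon$ and $\varphi$. By $\omega$ we denote any quantity which tends to infinity with $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $D^{-\omega}$. All such estimates below are uniform, so that $D^{\calO(1)}$ of these events may be intersected. Costs are counted in operations on real numbers, with eigenvalue and singular value decompositions charged at polynomial cost.

\begin{definition}[Random K-tensor]\label{def_model}
A random Kruskal tensor has the form
\[
\tY=\sum_{r=1}^R\by_r,\qquad \by_r=\lambda_r\bx_r,\qquad \bx_r=\ba_r^{(1)}\circ\cdots\circ\ba_r^{(N)},
\]
with weights $\lambda_r>0$. The columns $\ba_r^{(n)}\in\Real^{I_n}$ are independent unit vectors. Each has second moment matrix $\bI/I_n$ and a density at most $\varphi$ with respect to the uniform distribution on the sphere. Moreover, $\ba_r^{(1)}$ and $-\ba_r^{(1)}$ have the same distribution.
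\end{definition}
Factor matrices with independent standard Gaussian entries give such a tensor, with $\varphi=1$, once the column norms are moved into the weights.

\begin{definition}[TT-tensor \cite{Oseledets}]
A TT representation of $\tY$ consists of cores $\tG_n$ of size $R_{n-1}\times I_n\times R_n$, with $R_0=R_N=1$, such that $\tY(i_1,\ldots,i_N)=\tG_1(:,i_1,:)\cdots\tG_N(:,i_N,:)$. The numbers $R_n$ are its TT-ranks.
\end{definition}

\begin{definition}[Nuclear norm]
Let $\cM$ and $\cM_\Cx$ be the sets of real and of complex rank-1 tensors of unit norm. The nuclear norm $\|\bz\|_*$ of $\bz\in\Real^D$ is the least value of $\sum_jw_j$ over the representations $\bz=\sum_jw_j\bu_j$ with weights $w_j>0$ and atoms $\bu_j\in\cM$.
\end{definition}
Expansion in coordinate tensors shows that $\|\bz\|\le\|\bz\|_*\le\sqrt D\,\|\bz\|$.

\begin{definition}[Tangent space]
The tangent space $T_{\bx}$ at a rank-1 tensor $\bx$ is spanned by the tensors obtained from $\bx$ by replacing one factor with an arbitrary vector. Its orthogonal projector is $\bPi_{\bx}$.
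\end{definition}
We write $T_r$ and $\bPi_r$ when $\bx=\bx_r$. Completing every $\ba_r^{(n)}$ to an orthonormal basis gives an orthonormal basis $\bU_r\in\Real^{D\times d}$ of $T_r$. All its columns lie in $\cM$, and its first column is $\bx_r$. The projector $\bPi_r$ is the Kronecker product of the matrices $\ba_r^{(n)}\ba_r^{(n)T}$, plus the $N$ products in which one of them is replaced by $\bI-\ba_r^{(n)}\ba_r^{(n)T}$. Hence
\begin{equation}\label{eq_iso}
\E\,\bx_r\bx_r^T=\frac1D\bI,\qquad \E\,\bPi_r=\frac dD\bI .
\end{equation}
For $\bx,\bu\in\cM$, we also have
\begin{equation}\label{eq_curv}
\|\bu-\bPi_{\bx}\bu\|\le\|\bu-\bx\|^2,\qquad \|\bPi_{\bu}-\bPi_{\bx}\|\le2N^2\|\bu-\bx\| .
\end{equation}
To see this, let $s_n$ be the sine of the angle between the $n$th factors, and take independent events of probabilities $s_n^2$. At least one occurs with probability $\pi=1-(\bx^T\bu)^2\le\|\bu-\bx\|^2$. At least two occur with probability $\|\bu-\bPi_{\bx}\bu\|^2$, and conditioning on the first occurrence bounds this by $\pi^2$. For the second inequality, each of the $N$ factors in each of the $N+1$ Kronecker products changes by $s_n\le\sqrt\pi$.

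Finally, we use Freedman's inequality in the form of \cite[Theorem~1.2]{Tropp}. Let $\bm\xi_k$ be martingale differences which are symmetric $m\times m$ matrices, and let $\E_{k-1}$ denote expectation given the past. If $\|\bm\xi_k\|\le a$ and $\|\sum_k\E_{k-1}\bm\xi_k^2\|\le\sigma^2$ almost surely, then
\begin{equation}\label{eq_freedman}
\Pr\Big\{\max_j\Big\|\sum_{k\le j}\bm\xi_k\Big\|\ge t\Big\}\le2m\exp\Big(-\frac{t^2}{2\sigma^2+2at/3}\Big).
\end{equation}

\section{Conversion beyond the Tensor Train Rank}

\subsection{The range of recoverable ranks}

\begin{theorem}[\bf Recovery up to the parameter-counting bound]\label{thm_main}
Let $\tY$ be a random K-tensor which satisfies one of the following conditions.
\begin{itemize}
\item[(i)] $R\le(1-\varepsilon)D/(d\ln N)$. The weights are arbitrary, and may depend on the columns.
\item[(ii)] $R\le(1-\varepsilon)D/d$. The weights are fixed in advance, and no interval $[t,2t]$ contains more than $D/d^3$ of them.
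\end{itemize}
Then the following holds with probability at least $1-1/D$. For every tensor $\tX$ and every $\nu>0$ with
\[
\|\tX-\tY\|\le\nu\le D^{-6}\min_r\lambda_r ,
\]
Algorithm~\ref{alg_main} returns exactly $R$ rank-1 tensors, which can be ordered so that $\|\hat\by_r-\by_r\|\le D^2\nu$ for all $r$. The algorithm is deterministic, is not given $R$, and uses $N^{\calO(d)}\,(\log(\|\tX\|/\nu))^{\calO(1)}$ operations.
\end{theorem}

\begin{remark}
The bound in (ii) is optimal. If $R\ge(1+\varepsilon)D/d$, then $R(d-1)>D$. For fixed weights, $\tY$ is an analytic function of $(\bx_1,\ldots,\bx_R)$ on a manifold of dimension $R(d-1)$. By the constant rank theorem, almost every such tuple lies in a continuum of tuples which give the same tensor.
\end{remark}

\begin{remark}
Condition (ii) allows exponentially many terms of equal weight. It holds, for example, for $\lambda_r=\theta^r$ with any $0<\theta\le1-d^3/D$. For the largest such $\theta$, the ratio of the extreme weights has only $\calO(d^2)$ digits.
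\end{remark}

The rest of this section constructs a tensor which certifies the decomposition. We assume only that $\ell=Rd/D\le1-\varepsilon$, and put
\[
\delta=\exp(-N^{1/3}),\qquad\eta=\sqrt\delta .
\]
Both numbers are smaller than any fixed negative power of $N$, and larger than $1/D$.

\subsection{Overlaps with a random tangent space}

\begin{lemma}[\bf Small overlaps]\label{lem_overlap}
(a) For a fixed $\bg\in\Cx^D$, w.o.p. $\|\bU_r^T\bg\|\le\delta\|\bg\|$.

(b) W.o.p., for every $\bx\in\cM_\Cx$ there is at most one $r$ with $\|\bU_r^T\bx\|>\delta$.
\end{lemma}
\begin{proof}
Let $p=\lceil\sqrt N\rceil$, and let $\bm c\in\Real^{I_n}$ be a unit vector. The moments of the uniform distribution and Bernoulli's inequality give
\begin{equation}\label{eq_moment}
\E(\bm c^T\ba_r^{(n)})^{2p}\le\varphi\prod_{j=0}^{p-1}\Big(1+\frac{I_n-1}{2j+1}\Big)^{-1}\le\varphi\,I_n^{-\sum_{j<p}1/(2j+1)}\le I_n^{-\omega}.
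\end{equation}
By Minkowski's inequality in $L^p$, applied to a sum of squares, contraction of any fixed real or complex tensor $\bg$ with $\ba_r^{(n)}$ gives a tensor $\bg'$ with $\E\|\bg'\|^{2p}\le I_n^{-\omega}\|\bg\|^{2p}$.

Let $\bg_n$ be the contraction of $\bg$ with all the factors of $\bx_r$ except the $n$th. Then
\begin{equation}\label{eq_contr}
\|\bU_r^T\bg\|^2\le\sum_n\|\bg_n\|^2 .
\end{equation}
Contracting one mode at a time, we obtain $\E\|\bU_r^T\bg\|^{2p}\le N^p(D/N)^{-\omega}\|\bg\|^{2p}$. Since $N^p\delta^{-2p}=2^{o(N)}$, part (a) follows from Markov's inequality.

For (b), fix $r\ne s$ and put $c_n=|\ba_r^{(n)T}\ba_s^{(n)}|$ and $\kappa_n=(1+c_n)/2\in[1/2,1]$. Every complex unit vector $\bu$ satisfies
\[
|\bu^T\ba_r^{(n)}|\,|\bu^T\ba_s^{(n)}|\le\tfrac12\big(|\bu^T\ba_r^{(n)}|^2+|\bu^T\ba_s^{(n)}|^2\big)\le\kappa_n .
\]
We bound the sum in (\ref{eq_contr}) by $N$ times its largest term, for both $r$ and $s$. At most two modes are omitted, so that
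\[
\|\bU_r^T\bx\|\,\|\bU_s^T\bx\|\le4N\prod_n\kappa_n\qquad\text{for all }\bx\in\cM_\Cx .
\]
If $c_n\ge1/2$ then $\kappa_n^3\le c_n$, and otherwise $\kappa_n\le3/4$. By (\ref{eq_moment}) and $I_n\le N$, it follows that $\E\kappa_n^{6p}\le I_n^{-\omega}$. The right-hand side above thus exceeds $\delta^2$ with probability at most $(4N/\delta^2)^{6p}D^{-\omega}=2^{o(N)}D^{-\omega}$. A union bound over the pairs proves (b).
\end{proof}

We denote by $r(\bx)$ the first index which maximizes $\|\bU_r^T\bx\|$. Applying (b) to the columns of $\bU_r$ gives
\begin{equation}\label{eq_pair}
\|\bU_s^T\bU_r\|\le N\delta,\qquad\|\bx_r-\bx_s\|\ge1.4\qquad(r\ne s).
\end{equation}

The terms will be revealed one at a time. Every scalar sum which arises is covered by the next lemma.

\begin{lemma}[\bf Sums over successive terms]\label{lem_mart}
Let $\bg_k,\bh_k\in\Cx^D$ have norm at most $1$ and depend only on the columns of the first $k-1$ terms. Let $\bPi_k'=\bPi_k$ for all $k$, or $\bPi_k'=\bx_k\bx_k^T$ for all $k$, and fix $t\in[\delta,1]$. Except with probability $e^{-2N^6}$,
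\[
\Big|\sum_{k\le j}\bh_k^H(\bPi_k'-\E\bPi_k')\bg_k\Big|\le N^8t
\]
for every $j$ such that $\|\bU_k^T\bg_k\|\le t$ for all $k\le j$.
\end{lemma}
\begin{proof}
Let $\xi_k=\bh_k^H\bPi_k'\bg_k$ if $\|\bU_k^T\bg_k\|\le t$, and $\xi_k=0$ otherwise. Then $|\xi_k|\le t\|\bU_k^T\bh_k\|\le t$, and $\sum_k\E_{k-1}|\xi_k|^2\le t^2\ell$ by (\ref{eq_iso}). By Lemma~\ref{lem_overlap}(a), the truncation changes the sum of the conditional means by at most $RD^{-\omega}\le t$. It remains to apply (\ref{eq_freedman}), with deviation $N^7t$, to the real and imaginary parts of $\xi_k-\E_{k-1}\xi_k$.
\end{proof}

Our test vectors belong to the set $\cV$ of tensors of norm at most $1$ which are sums of at most $d+1$ complex rank-1 tensors, each of norm at most $1$. This set contains $\cM_\Cx$, the unit vectors in the complex span of any $\bU_r$, and the vectors $\bx-\bPi_r\bx$ with $\bx\in\cM_\Cx$. It is parametrized by $\calO(N^4)$ bounded real numbers through a map with Lipschitz constant $N^{\calO(1)}$. It therefore has a $D^{-3}$-net $\cV_0\subset\cV$ of at most $e^{N^6}$ points, and Lemma~\ref{lem_mart} may be applied for all points of $\cV_0$ at once.

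\subsection{Progressive projection}

Let $\bP_k$ be the orthogonal projector onto $(T_1+\cdots+T_k)^\perp$, and put
\[
p_k=1-kd/D\ge\varepsilon,\qquad\bS_k=\bU_k^T\bP_{k-1}\bU_k .
\]
If $\bS_k$ is invertible, then $T_k$ meets $T_1+\cdots+T_{k-1}$ only in zero, and
\begin{equation}\label{eq_Pupdate}
\bP_k=\bP_{k-1}-\bP_{k-1}\bU_k\bS_k^{-1}\bU_k^T\bP_{k-1}.
\end{equation}
Since $\bS_k\preceq\bI$, summing (\ref{eq_Pupdate}) shows that, when $\bS_1,\ldots,\bS_j$ are invertible,
\begin{equation}\label{eq_bessel}
\sum_{k\le j}\|\bU_k^T\bP_{k-1}\bu\|^2\le\|\bu\|^2 .
\end{equation}
We next show that, between a new tangent space and any test vector, $\bP_k$ acts like the scalar $p_k$.

\begin{lemma}[\bf The projectors are nearly scalar]\label{lem_proj}
W.o.p., $\|\bU_k^T(\bP_{k-1}-p_{k-1}\bI)\bu\|\le\eta$ for all $k\le R$ and all $\bu\in\cV$. In particular, $\|\bS_k-p_{k-1}\bI\|\le\eta$, and the sum $T_1+\cdots+T_R$ is direct.
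\end{lemma}
\begin{proof}
Put $\Lambda=16\varepsilon^{-6}$ and $\eta_k=\eta\exp(\Lambda(kd/D-1))$. We prove the assertion with $\eta_k$ in place of $\eta$.

Fix $j<R$, condition on term $j+1$, and let $\bv$ be a column of $\bU_{j+1}$. By Lemma~\ref{lem_overlap}(a), w.o.p. $\|\bU_k^T\bP_{k-1}\bv\|\le\delta$ for all $k\le j$. Apply Lemma~\ref{lem_mart} to the first $j$ terms, with $t=\delta$, $\bg_k=\bP_{k-1}\bv$ and $\bh_k=\alpha_k\bP_{k-1}\bu$, where $\bu\in\cV_0$ and
\[
\alpha_k=\frac{\varepsilon^2}{p_{k-1}p_k}\quad\text{for all }k,\qquad\text{or}\qquad\alpha_k=\frac{\eta_k^2}{\eta^2}\quad\text{for all }k .
\]
By linearity in $\bv$ and approximation of $\bu$, w.o.p.
\begin{equation}\label{eq_martP}
\Big|\sum_{k\le j}\alpha_k\,\bu^H\bP_{k-1}\Big(\bPi_k-\frac dD\bI\Big)\bP_{k-1}\bv\Big|\le N^{10}\delta
\end{equation}
for both sequences $\alpha_k$, all $j<R$, all $\bu\in\cV$, and all unit vectors $\bv$ in the complex span of $\bU_{j+1}$.

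On this event we argue by induction. The case $k=1$ is trivial. Suppose that the assertion holds for $k\le j$. Taking $\bu$ in $T_k$ gives $\|\bS_k-p_{k-1}\bI\|\le\eta_k$, so that
\begin{equation}\label{eq_Sinv}
\bS_k^{-1}=p_{k-1}^{-1}\bI+\bE_k,\qquad\|\bE_k\|\le2\varepsilon^{-2}\eta_k .
\end{equation}
Dividing (\ref{eq_Pupdate}) by $p_k$ and summing yields
\[
\bI-\frac{\bP_j}{p_j}=\sum_{k\le j}\frac{\bP_{k-1}(\bPi_k-\frac dD\bI)\bP_{k-1}}{p_{k-1}p_k}+\sum_{k\le j}\frac{\bP_{k-1}\bU_k\bE_k\bU_k^T\bP_{k-1}}{p_k}.
\]
Multiply by $\bu^H$ on the left and by $\bv$ on the right. By (\ref{eq_martP}), the first sum contributes at most $\varepsilon^{-2}N^{10}\delta\le\eta_{j+1}/2$. The same estimate with the second sequence and $\bu=\bv$ gives
\[
\sum_{k\le j}\eta_k^2\|\bU_k^T\bP_{k-1}\bv\|^2\le\frac dD\sum_{k\le j}\eta_k^2+\eta^2N^{10}\delta\le\frac{\eta_{j+1}^2}{2\Lambda}+\eta^2N^{10}\delta\le\frac{\eta_{j+1}^2}{\Lambda}.
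\]
By the Cauchy--Schwarz inequality and (\ref{eq_bessel}), the second sum contributes at most $2\varepsilon^{-3}\Lambda^{-1/2}\eta_{j+1}=\eta_{j+1}/2$. Taking the supremum over $\bv$ proves the assertion for $k=j+1$.
\end{proof}

\subsection{The dual vectors}

As the sum of the tangent spaces is direct, there are unique matrices $\bF_r\in\Real^{D\times d}$, with columns in $T_1+\cdots+T_R$, such that $\bU_r^T\bF_r=\bI$ and $\bU_s^T\bF_r=\bm0$ for $s\ne r$. We call the first column $\bq_r$ of $\bF_r$ the \emph{dual vector} of $\bx_r$.

A fixed set $\cA\subseteq\{1,\ldots,R\}$ is \emph{admissible} if $R\le(1-\varepsilon)D/(d\ln N)$ or $|\cA|\le10D/d^2$. Its indicator function is $1_\cA$.

\begin{lemma}[\bf Size of the dual vectors]\label{lem_dual}
Let $\cA$ be admissible. W.o.p., $\|\bF_r\|\le C$ for all $r$, and every $\bx\in\cM_\Cx$ satisfies, with $r=r(\bx)$,
\begin{equation}\label{eq_dual}
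|(\bq_r-\bx_r)^T\bx|\le C\eta,\qquad\sum_{s\in\cA\setminus\{r\}}|\bq_s^T\bx|^2\le\frac{1-\varepsilon+o(1)}{d\ln N}.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat one value of $r$, and we relabel the terms so that $r=R$. We work on the events of Lemmas~\ref{lem_overlap}(b) and~\ref{lem_proj} for this ordering. Put $\tau=(1-\varepsilon)/(d\ln N)$ in the first case of admissibility and $\tau=10/d^2$ in the second, so that $|\cA|\le\tau D$. Define
\[
\gamma=\frac{1+1/N}{(1-\ell)^2},\qquad b_k=\gamma\tau\exp(\gamma kd/D).
\]
In the first case $\ell=o(1)$, and in the second $\gamma\le C$. In both, therefore,
\[
N^{-4}\le b_k\le\frac{1-\varepsilon+o(1)}{d\ln N}.
\]

Let $\bQ_k\in\Real^{D\times R}$ hold, in column $s$, the dual vector of $\bx_s$ formed from the first $k$ terms only, if $s\in\cA$ and $s\le k$. Its other columns are zero. If the first $k$ tangent spaces are dependent, set $\bQ_k=\bm0$. Thus $\bP_k\bQ_k=\bm0$ always. The defining equations show that the last dual block of the first $k$ terms is $\bP_{k-1}\bU_k\bS_k^{-1}$, and that
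\begin{equation}\label{eq_Qupdate}
\bQ_k=\bQ_{k-1}+\bP_{k-1}\bU_k\bS_k^{-1}\big(1_\cA(k)\,\be_1\be_k^T-\bU_k^T\bQ_{k-1}\big),
\end{equation}
where $\be_1\in\Real^d$ and $\be_k\in\Real^R$ are coordinate vectors. With $\bB_k=\bQ_k\bQ_k^T$, we prove by induction on $j$ that
\begin{equation}\label{eq_claim}
\bv^H\bB_j\bv\le b_j\quad\text{for all }\bv\in\cV\text{ with }\max_{k\le j}\|\bU_k^T\bv\|\le\eta .
\end{equation}
The case $j=0$ is trivial. Suppose that (\ref{eq_claim}) holds at all indices below $j$. By (\ref{eq_pair}), it applies at index $k-1$ to the unit vectors of $T_k$, so that
\begin{equation}\label{eq_UBU}
\|\bU_k^T\bB_{k-1}\bU_k\|\le b_{k-1}\le1\qquad(k\le j).
\end{equation}
The concentration events in the next two steps are defined without reference to this hypothesis, and cover all $j$ at once.

\emph{Step 1: a crude bound on $\|\bB_k\|$.} Let $\bW_k=\bQ_k^T\bQ_k$ and $\bH_k=\bQ_{k-1}^T\bPi_k\bQ_{k-1}$. The two summands in (\ref{eq_Qupdate}) have orthogonal ranges, and $\|\bS_k^{-1}\|\le2/\varepsilon$. Hence
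\[
\bW_k\preceq\bW_{k-1}+\frac4\varepsilon(\be_k\be_k^T+\bH_k).
\]
Let $\bH_k'=\bH_k$ if $\|\bH_k\|\le1$ and $\|\bW_{k-1}\|\le N^3$, and $\bH_k'=\bm0$ otherwise. By (\ref{eq_iso}),
\[
\E_{k-1}(\bH_k')^2\preceq\E_{k-1}\bH_k'\preceq\frac dD\bW_{k-1},
\]
and these expectations vanish if $\|\bW_{k-1}\|>N^3$. We apply (\ref{eq_freedman}) with $a=1$ and $\sigma^2=N^3$. Except with probability $2Re^{-N^2/3}\le D^{-\omega}$, all partial sums of $\bH_k'-\E_{k-1}\bH_k'$ have norm at most $N^{5/2}$.

By (\ref{eq_UBU}), $\|\bH_k\|\le1$ for $k\le j$. Consequently, if $i\le j$ and $\|\bW_k\|\le N^3$ for all $k<i$, then
\[
\|\bW_i\|\le\frac4\varepsilon\Big(1+N^{5/2}+\frac dD\sum_{k<i}\|\bW_k\|\Big).
\]
Induction on $i$ and the discrete Gronwall inequality give $\|\bB_i\|=\|\bW_i\|\le CN^{5/2}\le N^3$ for all $i\le j$.

\emph{Step 2: the quadratic form.} For $\bv\in\cV_0$, put
\[
\bg_k=\bP_{k-1}\bv,\qquad\bh_k=N^{-3}\bB_{k-1}\bv,\qquad\bbeta_k=\bS_k^{-1}\bU_k^T\bg_k,
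\]
with $\bh_k=\bm0$ if $\|\bB_{k-1}\|>N^3$. Note that $\bh_k^H\bg_k=0$. Equation (\ref{eq_Qupdate}) gives
\[
\bv^H\bB_k\bv=(\bv-\bU_k\bbeta_k)^H\bB_{k-1}(\bv-\bU_k\bbeta_k)+1_\cA(k)|\be_1^T\bbeta_k|^2 .
\]
By (\ref{eq_UBU}) and Step~1, it follows that
\begin{equation}\label{eq_sumB}
\bv^H\bB_j\bv\le\sum_{k\le j}\Big(1_\cA(k)|\be_1^T\bbeta_k|^2+b_{k-1}\|\bbeta_k\|^2-2N^3\,\mathrm{Re}\,\bh_k^H\bU_k\bbeta_k\Big).
\end{equation}
Assume that $\|\bU_k^T\bv\|\le2\eta$ for $k\le j$. Then $\|\bU_k^T\bg_k\|\le3\eta$ by Lemma~\ref{lem_proj}. We apply Lemma~\ref{lem_mart} three times with $t=3\eta$ and once with $t=1$. W.o.p., for all such $\bv$ and $j$,
\begin{align*}
\sum_{k\le j}1_\cA(k)|\bx_k^T\bg_k|^2&\le\tau+3N^8\eta,&
\sum_{k\le j}b_{k-1}\|\bU_k^T\bg_k\|^2&\le\frac dD\sum_{k\le j}b_{k-1}+3N^8\eta,\\
\Big|\sum_{k\le j}p_{k-1}^{-1}\bh_k^H\bPi_k\bg_k\Big|&\le3N^8\eta/\varepsilon,&
\sum_{k\le j}\|\bU_k^T\bh_k\|^2&\le1+N^8 .
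\end{align*}
Replace $\bbeta_k$ in (\ref{eq_sumB}) by $p_{k-1}^{-1}\bU_k^T\bg_k$. By (\ref{eq_Sinv}), the sum changes by at most
\[
C\eta\sum_{k\le j}\big(\|\bU_k^T\bg_k\|^2+N^3\|\bU_k^T\bh_k\|\,\|\bU_k^T\bg_k\|\big),
\]
which is at most $N^{\calO(1)}\eta$ by (\ref{eq_bessel}) and the fourth estimate. The first three estimates, together with $\tau+\frac dD\sum_{k\le j}b_{k-1}\le b_j/\gamma$, now yield
\[
\bv^H\bB_j\bv\le\frac{b_j}{\gamma(1-\ell)^2}+N^{\calO(1)}\eta=\frac{b_j}{1+1/N}+N^{\calO(1)}\eta .
\]
Every vector in (\ref{eq_claim}) lies within $D^{-3}$ of such a net point, and passing to it adds at most $2N^3D^{-3}$. Since $b_j\ge N^{-4}$, the total is at most $b_j$. This completes the induction.

\emph{Step 3: the last term.} We have $\bF_R=\bP_{R-1}\bU_R\bS_R^{-1}$, so that $\|\bF_R\|^2=\|\bS_R^{-1}\|\le2/\varepsilon$. Let $r(\bx)=R$ and $\bbeta=\bF_R^T\bx$. Lemma~\ref{lem_proj} gives $\|\bbeta-\bU_R^T\bx\|\le C\eta$, and the first coordinate gives the first inequality in (\ref{eq_dual}). By (\ref{eq_Qupdate}), the sum in the second inequality equals $\|\bQ_{R-1}^T(\bx-\bU_R\bbeta)\|^2$.

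The vector $\bv=\bx-\bPi_R\bx$ belongs to $\cV$. By Lemma~\ref{lem_overlap}(b) and (\ref{eq_pair}), it satisfies $\|\bU_k^T\bv\|\le(N+1)\delta\le\eta$ for $k<R$. It also lies within $C\eta$ of $\bx-\bU_R\bbeta$. Hence (\ref{eq_claim}) and Step~1 bound the sum by $(b_{R-1}^{1/2}+CN^{3/2}\eta)^2$, as required.
\end{proof}

\begin{remark}
The bound in (\ref{eq_dual}) is of order $\tau$, the proportion of dimensions used by the \emph{values} prescribed on $\cA$. The other constraints, of which there may be nearly $(1-\varepsilon)D$, cost only a constant factor. This is why the conversion can reach the parameter-counting bound.
\end{remark}

\subsection{The certificate}

For $\bx\in\cM$, let $\rho_\cA(\bx)$ be the smallest of the numbers $1$ and $\|\bx-\bx_r\|$, $r\in\cA$.

\begin{lemma}[\bf Certificate]\label{lem_cert}
Let $\cA$ be admissible, and let $\bq=\sum_{s\in\cA}\bq_s$. W.o.p.,
\begin{equation}\label{eq_cert}
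\bPi_r\bq=1_\cA(r)\,\bx_r\quad(r\le R),\qquad\bq^T\bx\le1-\frac\varepsilon{10}\rho_\cA(\bx)^2\quad(\bx\in\cM).
\end{equation}
\end{lemma}
\begin{proof}
The first assertion is the definition of the dual vectors. For the second, condition on all the columns, up to the signs of the $\ba_r^{(1)}$. The events of Lemmas~\ref{lem_overlap}(b) and~\ref{lem_dual} do not depend on these signs, and we assume that they hold. Changing the sign of $\ba_s^{(1)}$ changes that of $\bq_s$ and leaves the other dual vectors unchanged. Therefore
\[
g(\bx)=\sum_{s\in\cA\setminus\{r(\bx)\}}\bq_s^T\bx
\]
is a sum with independent random signs, whose variance is bounded in (\ref{eq_dual}). The same bound gives $|g(\bx)|\le D$ for all signs.

\emph{Points far from all terms.} For $\bx\in\cM$, Hoeffding's inequality and $(1-\varepsilon/4)^2/(1-\varepsilon)\ge1+\varepsilon/2$ give
\[
\Pr\{|g(\bx)|>1-\varepsilon/4\}\le\exp\big(-(1+\varepsilon/3)\tfrac d2\ln N\big).
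\]
We parametrize $\cM$ by the product of the unit spheres, with its uniform probability measure. The \emph{cell} of a point $\bx_0$ is the product of the caps of Euclidean radius $\alpha=(N\ln N)^{-1/2}$ around its factors. The $n$th cap has measure at least $\frac12(\alpha/2)^{I_n-1}$ \cite[Lemma~2.3]{Ball}. All cells thus have the same measure
\[
\mu\ge\exp\big(-(1+o(1))\tfrac d2\ln N\big).
\]
By Fubini's theorem, Markov's inequality and $\ln D\le d$, w.o.p. the set on which $|g|>1-\varepsilon/4$ has measure at most $D^{-2}\mu$. The average of $|g|$ over \emph{every} cell is then at most $1-\varepsilon/4+o(1)$.

A point in the cell of $\bx_0$ has inner product at least $(1-\alpha^2/2)^N=1-o(1)$ with $\bx_0$. By symmetry of the caps, the average of these points is $(1-o(1))\bx_0$. Moreover, $|\bq^T\bx|\le|g(\bx)|+\max_r|\bx_r^T\bx|+C\eta$ by (\ref{eq_dual}). Averaging this inequality over the cell, we find that
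\[
\max_r|\bx_r^T\bx_0|\le\varepsilon/8\quad\Longrightarrow\quad|\bq^T\bx_0|\le1-\varepsilon/8+o(1)\le1-\varepsilon/10 .
\]

\emph{Points near a term.} Fix $r$ and condition also on the sign of $\ba_r^{(1)}$. Let $\bh^{(n)}$ range over the complex vectors orthogonal to $\ba_r^{(n)}$, so that $\bh=(\bh^{(1)},\ldots,\bh^{(N)})$ ranges over $\Cx^{d-1}$. Define
\[
\bz(\bh)=(\ba_r^{(1)}+\bh^{(1)})\circ\cdots\circ(\ba_r^{(N)}+\bh^{(N)}),\qquad f(\bh)=(\bq-1_\cA(r)\bx_r)^T\bz(\bh).
\]
The polynomial $f$ and its gradient vanish at zero. Put $H=8/\varepsilon$. On the ball $\|\bh\|\le2H$, we have $\|\bz(\bh)\|\le e^{2H^2}$ and $\bx_r^T\bz(\bh)=1$. Hence $\bx=\bz(\bh)/\|\bz(\bh)\|$ has $r(\bx)=r$, and $|f(\bh)|\le C(|g(\bx)|+\eta)$.

By Hoeffding's inequality for the real and imaginary parts, $|f(\bh)|$ exceeds $(\ln N)^{-1/4}$ with probability at most $4\exp(-d\sqrt{\ln N}/C)$. W.o.p., this happens on at most a fraction $4^{-d}D^{-2}$ of the ball. For $\|\bh\|\le H$, the value $f(\bh)$ is the average of $f$ over the ball of radius $H$ centred at $\bh$, since $f$ is holomorphic. That ball fills at least a fraction $4^{-d}$ of the larger one, and $|f|\le CD$ on it. Therefore $f=o(1)$ uniformly for $\|\bh\|\le H$. The Schwarz lemma on lines through zero improves this to
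\[
|f(\bh)|\le o(1)\,\|\bh\|^2\qquad(\|\bh\|\le H).
\]

Now let $\bx\in\cM$ have $c=\bx_r^T\bx\ge\varepsilon/8$. Then $\bx=c\,\bz(\bh)$ for a real $\bh$ with $1+\|\bh\|^2\le\|\bz(\bh)\|^2=c^{-2}$. In particular, $\|\bh\|^2\le H^2(1-c^2)$, and so
\[
|\bq^T\bx-1_\cA(r)\,c|\le o(1)\,(1-c).
\]
If $r\in\cA$, this gives $0\le\bq^T\bx\le1-(1-c)/2=1-\|\bx-\bx_r\|^2/4$. If $r\notin\cA$, it gives $\bq^T\bx=o(1)$. In either case (\ref{eq_cert}) holds at both $\bx$ and $-\bx$. This completes the proof.
\end{proof}

\section{An Iterative Algorithm to Recover the Rank-1 Terms}

Suppose that rank-1 estimates $\hat\by_r$ of the terms in a set $\cS$ are available. At level $L$, Algorithm~\ref{alg_main} solves the convex program
\begin{equation}\label{eq_program}
\min\ \sum_jw_j\quad\text{s.t.}\quad\sum_jw_j\bu_j+\sum_{r\in\cS}(\hat\by_r+\bs_r)=\tX,\qquad\bs_r\in T_{\hat\by_r},\quad\|\bs_r\|\le D^{-3}L,
\end{equation}
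over the corrections $\bs_r$, weights $w_j>0$ and atoms $\bu_j\in\cM$. For $\cS=\emptyset$, its value is $\|\tX\|_*$. Lemma~\ref{lem_solve} in the Appendix computes a feasible solution whose value is within a prescribed tolerance of the minimum.

\subsection{Stability of nearly optimal solutions}

\begin{lemma}[\bf Stability]\label{lem_stab}
Assume (\ref{eq_pair}), (\ref{eq_cert}) and $\|\bF_r\|\le C$ for all $r$. Suppose that
\begin{equation}\label{eq_near}
\sum_jw_j\bu_j+\sum_{r\notin\cA}\bt_r=\sum_{r\in\cA}\by_r+\be,\qquad\|\be\|_*\le\Delta,\qquad\sum_jw_j\le\sum_{r\in\cA}\lambda_r+\Delta,
\end{equation}
where $\bt_r\in T_r$. Call an atom \emph{stray} if $\rho_\cA(\bu_j)>0.1$. For $r\in\cA$, let $\bz_r$ be the sum of $w_j\bu_j$ over the atoms within $0.1$ of $\bx_r$. Then the stray atoms have total weight at most $C\Delta$, and
\[
\|\bz_r-\by_r\|\le C\Delta\quad(r\in\cA),\qquad\|\bt_r\|\le C\Delta\quad(r\notin\cA).
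\]
\end{lemma}
\begin{proof}
By (\ref{eq_cert}), we have $\bq^T\bt_r=0$ for $r\notin\cA$, $\bq^T\by_r=\lambda_r$ for $r\in\cA$, and $|\bq^T\be|\le\Delta$. Hence
\[
\frac\varepsilon{10}\sum_jw_j\rho_\cA(\bu_j)^2\le\sum_jw_j(1-\bq^T\bu_j)\le2\Delta .
\]
This bounds the weight of the stray atoms. With (\ref{eq_curv}), it also gives $\sum_{r\in\cA}\|\bz_r-\bPi_r\bz_r\|\le C\Delta$. It then follows from (\ref{eq_near}) that
\[
\Big\|\sum_{r\in\cA}(\bPi_r\bz_r-\by_r)+\sum_{r\notin\cA}\bt_r\Big\|\le C\Delta .
\]
The matrix $\bF_r^T$ is an isometry on $T_r$ and vanishes on the other tangent spaces. Applying it bounds the $r$th summand by $C\Delta$.
\end{proof}

\begin{remark}
In case (i), take $\cA=\{1,\ldots,R\}$ and $\Delta=0$. The lemma shows that $\|\tY\|_*=\sum_r\lambda_r$, and that only the given decomposition attains this value. Since $\bq$ does not involve the weights, this holds for all positive weights simultaneously.
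\end{remark}

\subsection{Extraction of the terms}\label{sec_extract}

By \emph{rank-1 rounding} we mean the TT-SVD with all TT-ranks equal to $1$. Its error is at most $\sqrt{N-1}$ times that of a best rank-1 approximation \cite{Oseledets}.

Given a threshold $\theta$, call an atom \emph{central} if the atoms within $0.2$ of it have total weight at least $\theta$. Choose a maximal set of central atoms with mutual distances greater than $0.7$. For each chosen atom, sum $w_j\bu_j$ over the atoms within $0.4$ of it, and return the rank-1 rounding of this sum.

\begin{lemma}[\bf Extraction]\label{lem_extract}
In the setting of Lemma~\ref{lem_stab}, suppose that $\Delta\le\theta/N$. The returned tensors are within $C\sqrt N\Delta$ of distinct terms $\by_r$, $r\in\cA$. Every $r\in\cA$ with $\lambda_r\ge2\theta$ occurs among them.
\end{lemma}
\begin{proof}
The stray atoms weigh less than $\theta$. A central atom is therefore within $0.3$ of some $\bx_r$, $r\in\cA$. Two central atoms are at distance at most $0.6$ if they belong to the same $r$, and at least $0.8$ otherwise, by (\ref{eq_pair}). Exactly one is thus chosen for each $r$ which has a central atom.

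The ball of radius $0.4$ around it contains all the atoms of $\bz_r$, and otherwise only stray atoms. The corresponding sum is within $C\Delta$ of $\by_r$, and its rounding is within $C\sqrt N\Delta$. Finally, if $\lambda_r\ge2\theta$, the atoms of $\bz_r$ have total weight at least $\|\bz_r\|\ge\theta$, so they are all central.
\end{proof}

\subsection{Update strategy and the entire algorithm}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
In case (i), the set $\cA=\{1,\ldots,R\}$ is admissible, so the assumptions of Lemma~\ref{lem_stab} on the columns hold w.o.p. The computed solution satisfies (\ref{eq_near}) with $\be=\tX-\tY$ and $\Delta=(\sqrt D+1)\nu$. Lemma~\ref{lem_extract} with $\theta=D\nu$ returns all the terms with the stated accuracy.

Consider case (ii). The weights are fixed, and there are at most $(R+1)^2$ sets of the form $\{r:a<\lambda_r\le b\}$. W.o.p., the assumptions of Lemma~\ref{lem_stab} on the columns hold for all those which are admissible. On this event, we show that the following invariant holds at every level $L$:
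\begin{equation}\label{eq_inv}
\cS=\{r:\lambda_r>K\}\ \text{ for some }K\in[L/2,L],\qquad\|\hat\by_r-\by_r\|\le D^{-3}L\quad(r\in\cS).
\end{equation}
It holds initially with $\cS=\emptyset$, because $\lambda_r=\bq_r^T\tY\le C\|\tY\|\le L$.

Assume (\ref{eq_inv}) at a level $L\ge D^5\nu$, and let $\cA=\{r:D^{-5}L<\lambda_r\le K\}$. This range of weights is covered by at most $5\log_2D+1\le10d$ intervals $[t,2t]$, so $\cA$ is admissible. The terms outside $\cS\cup\cA$ have total weight at most $D^{-4}L$. Also, $\|\tX-\tY\|_*\le\sqrt D\nu\le D^{-4}L$.

For $r\in\cS$, the unit tensor $\hat\by_r/\|\hat\by_r\|$ is within $2D^{-3}L/\lambda_r$ of $\bx_r$, and $\lambda_r\ge L/2$. Hence (\ref{eq_curv}) gives, for every feasible $\bs_r$,
\begin{equation}\label{eq_second}
\|\by_r-\bPi_{\hat\by_r}\by_r\|\le8D^{-6}L,\qquad\|(\bI-\bPi_r)(\hat\by_r+\bs_r)\|\le CN^2D^{-6}L .
\end{equation}
A sum of at most $R$ errors of this size has nuclear norm at most $D^{-4}L$.

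The choice $\bs_r=\bPi_{\hat\by_r}(\by_r-\hat\by_r)$ is feasible, and gives $\hat\by_r+\bs_r=\bPi_{\hat\by_r}\by_r$. By the first bound in (\ref{eq_second}), the minimum of (\ref{eq_program}) is at most $\sum_{r\in\cA}\lambda_r+3D^{-4}L$. For the computed solution, put $\bt_r=\bPi_r(\hat\by_r+\bs_r-\by_r)$ if $r\in\cS$, and $\bt_r=\bm0$ if $r\notin\cS\cup\cA$. By the second bound in (\ref{eq_second}), condition (\ref{eq_near}) holds with $\Delta=4D^{-4}L$.

Lemma~\ref{lem_stab} now shows that $\hat\by_r+\bs_r$ is within $CD^{-4}L$ of $\by_r$ for $r\in\cS$. Lemma~\ref{lem_extract}, with $\theta=L/10$, returns estimates of distinct terms in $\cA$, including all those of weight at least $L/5$. After rounding, both the old and the new estimates have error at most $C\sqrt ND^{-4}L\le D^{-3}L/2$.

The number $L'$ in the algorithm exists because $2RD^{-3}L<L/4$. By its choice, a new estimate has norm greater than $L'$ exactly when the corresponding weight is greater than $L'$. Thus (\ref{eq_inv}) holds at level $L/2$, with $K=L'$.

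The loop ends with $L=D^5\nu/2<\min_r\lambda_r$. At that point $\cS$ contains all the terms, each with error at most $D^2\nu$. There are $\calO(\log(\|\tX\|/\nu))$ levels, and Lemma~\ref{lem_solve} bounds the cost of each. The same lemma gives the cost in case (i).
\end{proof}

\section{Extension to Inputs in the TT-Format}

A TT representation may be much smaller than the full tensor. This happens in the range of ranks which algebraic conversion already covers, so the cost can be expressed in terms of $R$ throughout.

\begin{corollary}[\bf TT to K-tensor conversion]\label{cor_TT}
Let the dimensions $I_n$ be bounded by a constant, and let $\tY$ satisfy (i) or (ii) of Theorem~\ref{thm_main}, with $R\ge3$. Suppose that we are given $R$, a number $0<\nu\le\min_r\lambda_r$, and any TT representation of $\tY$, with TT-ranks at most $S$. With probability at least $1-1/D$, all terms $\by_r$ can be computed in factored form, with error at most $\nu$, in
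\[
R^{\calO(\log\log R)}\,\big(NS\log(2+\|\tY\|/\nu)\big)^{\calO(1)}
\]
operations. The implied constants may depend on the bound for the dimensions.
\end{corollary}
\begin{proof}
Let $m=\lceil\log_2R\rceil$. If $N\le2m+1$, then $D=R^{\calO(1)}$ and $N^{\calO(d)}=R^{\calO(\log\log R)}$. We expand the TT representation and apply Theorem~\ref{thm_main} with $\tX=\tY$ and error bound $D^{-6}\nu$.

If $N\ge2m+2$, we use an algebraic conversion, in the manner of \cite{Phan,BCMV}. For each $n\ge2$, choose two disjoint groups of $m$ modes, which avoid modes $1$ and $n$. Let modes $1$ and $n$ form a third group, and contract every other mode with the first coordinate vector. The resulting order-3 tensor has $R^{\calO(1)}$ entries, each computable from the cores at polynomial cost.

A nonzero multilinear form vanishes on a null set, and $2^m\ge R$. Almost surely, therefore, no term is annihilated, the first two factor matrices have full column rank, and no two columns of $[\ba_1^{(1)},\ldots,\ba_R^{(1)}]$ are parallel. In particular, the third factor matrix has no parallel columns. Under these conditions, simultaneous diagonalization recovers the factors up to scaling and permutation at polynomial cost \cite{LRA}. We obtain the directions of the pairs $(\ba_r^{(1)},\ba_r^{(n)})$, and match them for different $n$ through the first vector. The tensors $\bx_r$ are linearly independent, so their coefficients follow from the normal equations, which are formed by contractions with the cores.
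\end{proof}

\section{Conclusions and Extensions}

The conversion of a higher-order tensor from the TT-format to the CPD does not require any TT-rank to equal the CP rank. For random factors, the admissible rank grows from $\calO(\sqrt D)$ to $(1-\varepsilon)D/(d\ln N)$ with arbitrary weights, and to the optimal value $(1-\varepsilon)D/d$ with slowly decaying weights. The analysis is asymptotic in the order $N$, and we make no claim about practical running times.

Three questions remain open. We do not know whether the factor $\ln N$ is needed when all weights are equal, or when they are the natural weights of Gaussian factor matrices. We also do not know whether the cost can be made polynomial; its only superpolynomial part is the best rank-1 approximation in the Appendix. Finally, the proof relies on random signs, so nonnegative factors would need a different certificate.

\appendices
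\section{Solution of the Convex Program}

Put $\bz=\tX-\sum_{r\in\cS}\hat\by_r$, $\varrho=D^{-3}L$ and $M=\|\bz\|+|\cS|\varrho$. The argument below is the usual recovery of a primal solution from the cuts of the ellipsoid method \cite{GLS}.

\begin{lemma}\label{lem_solve}
For $0<\xi<1/2$, a feasible solution of (\ref{eq_program}) with value within $4\sqrt DM\xi$ of the minimum can be computed in $N^{\calO(d)}(\log(1/\xi))^{\calO(1)}$ operations.
\end{lemma}
\begin{proof}
The solvability of $s$ real polynomial equations and inequalities of degree at most $N$ in $k$ variables can be decided in $(sN)^{\calO(k)}$ operations \cite[Theorem~1.1]{Renegar}. We use this with $s,k=\calO(d)$ to test whether a given box contains unit factors for which $\bq^T\bx$ is at least a given value. Bisection on the value, and then on the coordinates, finds for any $\bq\in[-1,1]^D$ an atom $\bx$ which maximizes $\bq^T\bx$ to within $\xi$. Its cost is within the stated bound, and so is any polynomial in $D\le e^d$.

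Let $v^*\le\sqrt DM$ be the minimum. By the minimax theorem, $v^*$ is the maximum of
\[
\psi(\bq)=\bq^T\bz-\varrho\sum_{r\in\cS}\|\bPi_{\hat\by_r}\bq\|
\]
subject to $\bq^T\bx\le1$ for all $\bx\in\cM$. The function $\psi$ is concave, positively homogeneous and $M$-Lipschitz.

Run the ellipsoid method from the ball of radius $\sqrt D$. If the current centre $\bq$ lies outside $[-1,1]^D$, cut with a face of the cube. Otherwise compute an atom $\bx$ as above. If $\bq^T\bx>1$, record $\bx$ and cut with its constraint. If not, then $\bq/(1+\xi)$ is feasible, so that $\psi(\bq)\le(1+\xi)v^*$. In that case, cut with a supergradient of $\psi$, or stop if it is zero.

Let $\mathcal K$ be the part of the cube which satisfies all recorded constraints. It contains the unit ball, and none of its points with $\psi>(1+\xi)v^*$ is ever discarded. For $\bq\in\mathcal K$, the ball of radius $\xi$ around $(1-\xi)\bq$ lies in $\mathcal K$. After $\calO(D^2\log(D/\xi))$ steps, the ellipsoid has smaller volume than this ball, so one of its points has been discarded. Hence $\psi\le v^*+3\sqrt DM\xi$ on $\mathcal K$. The same holds if the method stopped at a zero supergradient.

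By the minimax theorem again, $\max_{\mathcal K}\psi$ is the minimum of
\[
\sum_jw_j+\Big\|\bz-\sum_{r\in\cS}\bs_r-\sum_jw_j\bu_j\Big\|_1
\]
over feasible $\bs_r$ and $0\le w_j\le\sqrt DM$, where the $\bu_j$ are the recorded atoms. This is an explicit Lipschitz convex function on a product of intervals and balls. A second run of the ellipsoid method minimizes it to within $M\xi$. Expanding the residual in signed coordinate tensors gives the required solution.
\end{proof}

In Algorithm~\ref{alg_main}, the ratio of $M$ to the tolerance is at most $D^{\calO(1)}\|\tX\|/\nu$, which gives the cost stated in Theorem~\ref{thm_main}.

\end{document}
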